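\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Memoryless gyro-free position tracking for quadrotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a quadrotor can track a trajectory with no gyro and no controller state. The model is the disturbance-free rigid body with known mass and inertia. The reference has bounded derivatives, and its downward acceleration stays a fixed margin below gravity. A smooth static function of the position, the linear velocity, two vector measurements and the current reference values is constructed that makes the reference locally exponentially stable and attracts almost every initial state. The translational motion damps the rotation and so replaces the usual filter. The thrust is positive and bounded, and the torque is bounded. This is a high-gain existence result, in which the actuator bounds follow from the design and are not prescribed. The sensors needed for local stabilization are also determined. Among position, velocity, vector and biased gyro sensors, a suite admits a smooth time-invariant memoryless law that exponentially stabilizes hover for every bias in a ball if and only if it contains position, velocity and one nonvertical vector. Five scalar components of these measurements suffice, and four never do.
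\end{abstract}

\section{Introduction}

Quadrotors are usually controlled by the vector thrust approach, in which a position loop selects a desired attitude and an attitude loop tracks it \citep{hua2009,lee2010}. When the whole state is measured, this approach is well developed, and recent hybrid designs achieve global tracking under thrust and torque limits \citep{martins2026}. In all these designs the attitude loop needs the angular velocity, either as a measurement that supplies damping or as a control input.

Low-cost vehicles measure the angular velocity with a bias, and they observe the attitude through body-frame vectors. This has motivated controllers that use such signals directly \citep{tayebi2013,roberts2013}. The starting point of the present work is \citet{espindola2025}, who proposed a tracking controller driven by position, velocity, vector and biased gyro measurements, with the aim of avoiding state estimation. That controller needs no attitude observer, but it still integrates a bias observer, a position filter and one filter for each vector. The gyro can also be discarded altogether. The known designs then use a lead filter, an auxiliary attitude system or a rate observer \citep{lizarralde1996,tayebi2008,tayebi2013,benziane2015,wu2015,wang2020,afshari2026}. For an isolated rigid body some such dynamics is unavoidable, because a torque that depends only on the attitude preserves phase-space volume.

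Learned controllers show the same pattern. The feedforward policy of \citet{hwangbo2017} receives the angular velocity as an input. \citet{hagenaars2025} flew a quadrotor without an inertial unit by using a recurrent network, and found that rate estimation degrades sharply when the recurrence is removed. Existing designs thus rely on either an accurate rate or some memory. The question behind perception feedback is whether both can be given up.

This paper answers that question affirmatively. A quadrotor is not an isolated rotating body. Its linear velocity is measured, and the thrust sets the derivative of one combination of its components. That combination can act as the state of a lead filter. The main features of the result are the following.
\begin{enumerate}[(1)]
\item A smooth memoryless law that uses no angular velocity makes the reference locally exponentially stable and attracts almost every initial state (Theorem~\ref{thm:main}). It needs position, velocity, two noncollinear vectors, known mass and inertia, and a reference satisfying Assumption A2 below. Initial states may be inverted and may spin arbitrarily fast.
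\item The thrust stays between positive constants, and the torque is bounded. Time enters only through the reference, so the law for a set point is time invariant.
\item For local exponential stabilization of hover by a smooth time-invariant memoryless law, the sufficient sensor suites are characterized exactly (Theorem~\ref{thm:sensors}). A gyro with unknown bias never helps, and the tilt need not be measured.
\end{enumerate}
The author knows of no earlier tracking law with the properties in (1). The classical theorems on static output feedback \citep{kimura1975,wang1992} concern generic linear systems and give no information far from an equilibrium.

Several ingredients are borrowed. The lead filter follows \citet{lizarralde1996}, and the energy function follows \citet{koditschek1989}. Damping all modes through one channel is the idea of pervasive damping \citep{zajac1965} and of \citet{jurdjevic1978}. Lemma~\ref{lem:generic} adapts the generic observability argument of \citet{aeyels1981} and \citet{takens1981}. The treatment of perturbed saddle points is in the spirit of \citet{angeli2011}. The new step is to realize the filter in the vehicle's own translation, at every attitude, with positive thrust.

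Section~\ref{sec:prel} describes the model and the measurements, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:design} constructs and analyzes the controller. Section~\ref{sec:sensors} treats the sensor requirements, and Section~\ref{sec:conc} concludes. Two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
The standard basis of $\mathbb R^3$ is $e_x,e_y,e_z$, and the components of vectors such as $x$ and $v$ carry the subscripts $1,2,3$. The matrix $u^\wedge$ satisfies $u^\wedge w=u\times w$, and $(\cdot)^\vee$ is the inverse map. The gradient of a function $p$ on $SO(3)$ is the vector defined by
\[
\nabla p(R)^Tu=\tfrac{d}{ds}\,p\big(R\exp(su^\wedge)\big)\big|_{s=0}.
\]
For fixed $Q\in SO(3)$, the gradient of $R\mapsto p(Q^TR)$ is $(\nabla p)(Q^TR)$. A polynomial on $SO(3)$ means a polynomial in the nine matrix entries. Smooth means $C^\infty$.

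\subsection{Quadrotor model}
The position $x$, velocity $v$, attitude $R\in SO(3)$ and body angular velocity $\omega$ obey
\begin{equation}\label{eq:model}
\dot x=v,\qquad m\dot v=-mge_z+fRe_z,\qquad \dot R=R\omega^\wedge,\qquad M\dot\omega=(M\omega)^\wedge\omega+\tau .
\end{equation}
The inputs are the thrust $f$ and the torque $\tau$. The mass $m>0$ and the inertia matrix $M=M^T>0$ are known. Write $n=Re_z$, $a=f/m$ and $\|u\|_M=(u^TMu)^{1/2}$.

\subsection{Measurements}
The sensors considered are position $x$, velocity $v$, vector measurements $y_i=R^Tr_i$ of known constant unit vectors $r_i$, and a gyro $\omega_g=\omega+b$ with unknown constant bias $b$. An accelerometer is not listed because, in \eqref{eq:model}, it reads $R^T(\dot v+ge_z)=ae_z$, which is just the input. Section~\ref{sec:design} uses the following assumption.
\begin{itemize}
\item Assumption A1: The signals $x,v,y_1,y_2$ are measured, and $r_1,r_2$ are noncollinear.
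\end{itemize}
Under A1, $R^T=[\,y_1\ \ y_2\ \ y_1\times y_2\,][\,r_1\ \ r_2\ \ r_1\times r_2\,]^{-1}$. A static function of $(x,v,R)$ is therefore a static function of the measurements.

\section{Control problem statement}\label{sec:prob}

The reference consists of a position $x_d(t)$ and a yaw angle $\psi_d(t)$.
\begin{itemize}
\item Assumption A2: The reference is smooth. For known constants $\mu>0$ and $0\le\mu_d<g$, it satisfies $\|x_d^{(i)}\|\le\mu$ for $2\le i\le5$, $|\psi_d^{(i)}|\le\mu$ for $1\le i\le3$, and $e_z^T\ddot x_d\ge-\mu_d$.
\end{itemize}
For $T\in\mathbb R^3$ with $T_3>0$, define $\mathcal R(T,\psi)=[\,c_2\times c_3\ \ c_2\ \ c_3\,]$ as in \citet{lee2010}. Here $c_3=T/\|T\|$, and $c_2$ is the unit vector along $c_3\times(\cos\psi,\sin\psi,0)^T$. The reference attitude, angular velocity and torque are
\[
R_r=\mathcal R(ge_z+\ddot x_d,\psi_d),\qquad \omega_r=(R_r^T\dot R_r)^\vee,\qquad \tau_r=M\dot\omega_r-(M\omega_r)^\wedge\omega_r .
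\]
By A2, the signals $\omega_r,\dot\omega_r,\tau_r,\dot\tau_r$ are bounded. Let $\tilde x=x-x_d$ and $\tilde v=v-\dot x_d$.

A control law is \emph{memoryless} if $(f,\tau)$ is a function of the current measurements and of the current values of the reference and finitely many of its derivatives. The objective is a memoryless law, independent of $\omega_g$, that drives the tracking error
\begin{equation}\label{eq:error}
(\tilde x,\ \tilde v,\ R-R_r,\ \omega-\omega_r)
\end{equation}
to zero.

\section{Tracking controller design}\label{sec:design}

The design has three small parameters $\kappa,\delta,\epsilon\in(0,1]$, which are chosen last and in this order. Constants denoted by $C$ or implied by $O(\cdot)$ never depend on the solution, on the particular reference satisfying A2, or on $\epsilon$. They do not depend on $\kappa$ or $\delta$ either, except in Proposition~\ref{prop:conv}.

\subsection{Positioning controller design}

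Fix $k\in(0,1]$ with $2k<g-\mu_d$. For $i=1,2,3$, let
\begin{equation}\label{eq:s}
s_i=\tilde v_i+k\tanh\tilde x_i\,\sech\tilde v_i,\qquad
\beta_i=\frac{\partial s_i}{\partial\tilde v_i},\qquad
A_i=-\frac{k}{\beta_i}\,\tilde v_i\sech\tilde v_i\,\sech^2\tilde x_i .
\end{equation}
Then $\beta_i\in[\frac12,\frac32]$, $|A_i|\le2k$ and $\dot s_i=\beta_i(\dot{\tilde v}_i-A_i)$. Define
\begin{gather}
u=(A_1-k\tanh s_1,\ A_2-k\tanh s_2,\ A_3)^T,\qquad T=ge_z+\ddot x_d+u,\notag\\
R_d=\mathcal R(T,\psi_d),\qquad E=R_d^TR .\label{eq:T}
\end{gather}
Since $\dot{\tilde v}=u+(an-T)$, the position errors satisfy
\begin{equation}\label{eq:sdot}
\begin{aligned}
\dot{\tilde x}_i&=s_i-k\sech\tilde v_i\tanh\tilde x_i &&(i=1,2,3),\\
\dot s_i&=\beta_i\big(-k\tanh s_i+an_i-T_i\big) &&(i=1,2),\\
\dot s_3&=\beta_3(an_3-T_3).
\end{aligned}
\end{equation}
The vector $T$ is bounded, and $T_3\ge g-\mu_d-2k>0$. Hence there is $c_*\in(0,1]$ such that $R_d$ always lies in the compact set
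\[
\mathcal Q=\{Q\in SO(3)\mid e_z^TQe_z\ge c_*\}.
\]

Every derivative of $u_i$ with respect to $\tilde x_i$ carries a factor $\sech\tilde v_i$. Consequently $u$, $\partial u/\partial\tilde v$ and $(\partial u/\partial\tilde x)\tilde v$ are bounded and globally Lipschitz in $(\tilde x,\tilde v)$. It follows that, as long as $a$ is bounded,
\begin{equation}\label{eq:omd}
\omega_d:=(R_d^T\dot R_d)^\vee\ \text{ is a bounded function of }(t,\tilde x,\tilde v,an),\text{ uniformly Lipschitz in }(\tilde x,\tilde v,an).
\end{equation}
The signal $\omega_d$ appears only in the analysis.

\subsection{Attitude controller design}

\noindent{\it Attitude potential.}
Let $U(E)=\tr(G(I_3-E))$, where $G$ is diagonal with distinct positive entries. The critical points of $U$ are
\[
E_0=I_3,\quad E_1=\diag(1,-1,-1),\quad E_2=\diag(-1,1,-1),\quad E_3=\diag(-1,-1,1).
\]
In the coordinates $E=E_i\exp(\theta^\wedge)$, the Hessian at $E_i$ is $K_i=\tr(GE_i)I_3-GE_i$. Thus $K_0>0$, while $K_1,K_2,K_3$ are nonsingular and each has a negative eigenvalue.

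Choose $G$ so that $M^{-1}K_0$ has simple eigenvalues. This is possible because $K_0$ ranges over an open set of diagonal matrices, and the discriminant is a nonzero polynomial in its entries. Indeed, for $K=\diag(1,s,s^2)$ and small $s>0$, the eigenvalues of $M^{-1}K$ have the orders $1,s,s^2$.

Only one scalar function of the attitude will be damped at a time. The next lemma, proved in Appendix~\ref{app:generic}, shows that one function can detect every motion.

\begin{lem}[\bf Generic functions detect motion]\label{lem:generic}
Let $F$ be smooth, and let $\lambda$ range over a manifold of dimension at most $6$. Almost every polynomial $p$ of degree at most $13$ has the following property. For every $\lambda$ and every solution of
\[
R'=R\Omega^\wedge,\qquad \Omega'=F(R,\Omega,\lambda,\nabla p(R)),
\]
the function $p(R)$ is constant on a time interval only if $\Omega$ vanishes on that interval.
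\end{lem}

\noindent{\it Attitude sectors.}
The translational quantity that positive thrust can steer in both directions depends on the attitude. For this reason $SO(3)$ is divided into six sectors. Put
\[
\ell_0=e_z,\quad \ell_{1,2}=e_z\pm e_x,\quad \ell_{3,4}=e_z\pm e_y,\quad \ell_5=-e_z,
\]
and consider the linear polynomials
\[
(p_0,\dots,p_5)=(4n_3/c_*,\ n_1,\ -n_1,\ n_2,\ -n_2,\ -4n_3/c_*).
\]
On the compact set where $p_j$ is maximal among them, $\ell_j^Tn>0$. For example, $n_1+n_3\ge\frac34n_1>0$ when $j=1$. Moreover, $p_0$ is strictly maximal where $n_3\ge c_*/2$, and $p_5$ is strictly maximal where $n_3\le-c_*/2$. These facts survive small perturbations of the $p_j$.

Perturb the $p_j$ so that every difference $p_i-p_j$, $i\ne j$, has the property of Lemma~\ref{lem:generic} for the family
\begin{equation}\label{eq:F1}
R'=R\Omega^\wedge,\qquad M\Omega'=(M\Omega)^\wedge\Omega-\lambda_0\nabla U(Q^TR),\qquad (\lambda_0,Q)\in\mathbb R\times SO(3).
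\end{equation}
Define the disjoint open sectors $P_j=\{p_j>p_i\text{ for all }i\ne j\}$, and let $\Gamma$ be the complement of their union. There is $c_0>0$ with $\ell_j^Tn\ge c_0$ on $P_j$ for all $j$. Fix $L\in(0,1]$ with
\begin{equation}\label{eq:L}
2L<c_0\sqrt{\lambda_{\min}(M)} .
\end{equation}

Consider the compact family of solutions of \eqref{eq:F1} on $[0,L]$ with $Q\in\mathcal Q$, $\lambda_0\in[0,1]$ and $\max\{\lambda_0,\|\Omega(0)\|_M\}=1$. No member stays in $\Gamma$. If a moving member did, then on some subinterval it would have $\Omega\ne0$ and lie in one of the finitely many closed sets $\{p_i=p_j\}$. This is excluded by the choice of the $p_j$. A member at rest has $\lambda_0=1$ and $R=QE_i$, so $|n_3|\ge c_*$ and $R\notin\Gamma$. By compactness, every member reaches some fixed positive distance from $\Gamma$.

Hence there are smooth functions $\chi_j:SO(3)\to[0,1]$, compactly supported in $P_j$, with two properties.
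\begin{itemize}
\item[(C1)] $\chi_0=1$ where $n_3\ge c_*/2$, and $\chi_5=1$ where $n_3\le-c_*/2$.
\item[(C2)] Let a solution of \eqref{eq:F1} have $Q\in\mathcal Q$ and either $\lambda_0=1$, or $\lambda_0=0$ and $\|\Omega\|_M=1$. Then it meets $\bigcup_j\{\chi_j=1\}$ within time $L$.
\end{itemize}
In (C2), the case $\lambda_0=1$, $\|\Omega(0)\|_M>1$ reduces to the compact family by rescaling time. Also fix smooth functions $\bar\chi_j:SO(3)\to[0,1]$, compactly supported in $P_j$ and equal to $1$ on $\supp\chi_j$.

\medskip\noindent{\it Damped output.}
Choose a polynomial $h$ with the property of Lemma~\ref{lem:generic} for each of the six families
\begin{equation}\label{eq:F2}
\begin{aligned}
E'&=E\Omega^\wedge,\\
M\Omega'&=(M\Omega)^\wedge\Omega-\lambda_0\nabla U(E)-\lambda_1(\nabla\chi_j)(QE)-\lambda_2\chi_j(QE)\nabla h(E),
\end{aligned}
\end{equation}
whose parameters are $(\lambda_0,\lambda_1,\lambda_2,Q)\in\mathbb R^3\times SO(3)$. By avoiding finitely many hyperplanes and subtracting a constant, one can also arrange that
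\begin{equation}\label{eq:h}
h(I_3)=0,\qquad h(E_i)\ne0\ \ (i=1,2,3),\qquad h_0^Tw\ne0\ \text{ for every eigenvector $w$ of }M^{-1}K_0,
\end{equation}
where $h_0=\nabla h(I_3)$. From now on $h$ stands for $h(E)$.

\medskip\noindent{\it Control law.}
Each sector has a \emph{phase}, which is a function of the translational measurements:
\[
\phi_0=\frac{s_3}{\epsilon^2},\qquad \phi_j=\frac{\ell_j^Tv}{\epsilon^2}\quad(1\le j\le4),\qquad \phi_5=\frac{\frac12v_3^2+2gx_3}{\epsilon^4}.
\]
Put
\[
\alpha_j=\phi_j-h,\qquad w_j=-\kappa h^2\sin\alpha_j,\qquad \bar w_0=w_0-\delta\tanh\alpha_0 .
\]
The thrust is
\begin{equation}\label{eq:f}
f=m\Big(g+\sum_{j=0}^5\bar\chi_j(R)(a_j-g)\Big),
\end{equation}
where
\[
a_0=\frac{T_3+\epsilon\bar w_0/\beta_3}{n_3},\qquad
a_j=\frac{g+\epsilon w_j}{\ell_j^Tn}\quad(1\le j\le4),\qquad
a_5=\frac{1}{-n_3}\Big(g-\epsilon w_5\frac{\epsilon^2v_3}{\epsilon^4+v_3^2}\Big).
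\]
Let $\Lambda=\log\cosh$ and $z(E)=\frac12(E-E^T)^\vee$. The torque is
\begin{equation}\label{eq:tau}
\begin{aligned}
\tau&=-\epsilon^{-2}\nabla_R\,\mathcal U,\\
\mathcal U&=U(E)+\kappa h^2\sum_{j=0}^5\chi_j(R)(1-\cos\alpha_j)+\delta\chi_0(R)\big(\Lambda(\alpha_0)-\Lambda(\phi_0)\big)-\epsilon^2\tau_r^Tz(E).
\end{aligned}
\end{equation}
The gradient is taken at fixed $(t,x,v)$, and hence at fixed $R_d$ and fixed phases.

This law is smooth and memoryless. Throughout, $\epsilon$ is taken small enough that $a$ lies between two positive constants independent of $\kappa,\delta,\epsilon$. Since $|\Lambda(\alpha_0)-\Lambda(\phi_0)|\le|h|$, the function $\mathcal U$ and its first derivatives with respect to $R$, $R_d$, the phases and $\tau_r$ are uniformly bounded. The torque is therefore bounded, and all solutions exist for all time.

\subsection{Closed-loop analysis}

Use the fast time $\sigma=t/\epsilon$, denote $d/d\sigma$ by a prime, and let $\Omega=\epsilon\omega$. Then
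\begin{equation}\label{eq:fast}
R'=R\Omega^\wedge,\qquad E'=E(\Omega-\epsilon E^T\omega_d)^\wedge,\qquad M\Omega'=(M\Omega)^\wedge\Omega-\nabla_R\,\mathcal U .
\end{equation}
On $\supp\chi_j$ the thrust is $a=a_j$. Substitute it into \eqref{eq:model} and \eqref{eq:sdot}, and use $\frac{d}{dt}(\frac12v_3^2+2gx_3)=v_3(\dot v_3+2g)$. This gives
\begin{equation}\label{eq:phase}
\phi_0'=\bar w_0\ \text{ on }\supp\chi_0,\qquad \phi_j'=\gamma_jw_j\ \text{ on }\supp\chi_j\quad(1\le j\le5),
\end{equation}
where $\gamma_j=1$ for $0\le j\le4$ and $\gamma_5=v_3^2/(\epsilon^4+v_3^2)$. Thus, in each sector, the translation behaves as a first-order filter driven by $h$.

Define the energy $H=\frac12\|\Omega\|_M^2+\mathcal U$, which is bounded below. In $H'$, the work of the torque cancels the change of $\mathcal U$ through $R$. The changes through $R_d$ and $\tau_r$ are $O(\epsilon)$ by \eqref{eq:omd}. Finally, $\partial\mathcal U/\partial\phi_j$ vanishes outside $\supp\chi_j$ and equals $-\chi_jw_j+O(\delta)$. Hence
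\begin{equation}\label{eq:Hdot}
H'=-\mathcal D+O(\delta+\epsilon),\qquad \mathcal D=\sum_{j=0}^5\gamma_j\chi_jw_j^2 .
\end{equation}
The remainder does not grow with $\Omega$. This is the reason why the entire torque, including the feedforward term, is a gradient.

For $0<\rho_0<c_*/2$, let $\mathcal N_i$ be the set of pairs $(E,\Omega)$ with $E=E_i\exp(\theta^\wedge)$ and $\|(\theta,\Omega)\|\le\rho_0$. These four sets are disjoint. Put $j(0)=j(3)=0$ and $j(1)=j(2)=5$. By (C1), if $\|\theta\|\le\rho_0$ and $Q\in\mathcal Q$, then $\chi_{j(i)}=1$ near $QE_i\exp(\theta^\wedge)$.

\begin{proposition}[\bf Undesired attitudes]\label{prop:saddle}
There are $\rho_0,\kappa_0>0$ such that the following holds for $\kappa,\delta,\epsilon\le\kappa_0$ and $i=1,2,3$. The initial states whose solutions remain in $\mathcal N_i$ from some time on form a set of Lebesgue measure zero.
\end{proposition}

\begin{proof}
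Let $j=j(i)$. If $j=5$, then $n_3<0$ in $\mathcal N_i$, so $\dot v_3\le-g$ and eventually $v_3\le-1$. For an integer $q$, let $\Sigma_q$ be the closed set of states at time $\sigma=q$ whose solutions stay in $\mathcal N_i$ afterwards and, if $j=5$, also satisfy $v_3\le-1$ afterwards. The flow from time $0$ to time $q$ is a diffeomorphism, so it suffices to show that each $\Sigma_q$ is null.

Along these solutions, $Y=(\theta,\Omega,\phi_j,\tilde x,\tilde v)$ satisfies an equation
\[
Y'=\mathcal AY+\mathcal B(\sigma,Y),
\]
in which $\phi_j$ is treated as an independent variable. The matrix $\mathcal A$ represents $\theta'=\Omega$, $M\Omega'=-K_i\theta$ and is zero on the other variables. Consider the convex set $\|(\theta,\Omega)\|\le\rho_0$, intersected with $v_3\le-1$ if $j=5$. On this set, $\mathcal B$ has Lipschitz constant $O(\rho_0+\kappa+\delta+\epsilon)$, for the following reasons.
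\begin{itemize}
\item The nonlinear terms of the rigid body and of $\nabla U$ contribute $O(\rho_0)$.
\item The other torque terms and \eqref{eq:phase} contribute $O(\kappa+\delta+\epsilon)$.
\item The product $a_jn$ is uniformly Lipschitz in $Y$. Hence the term $\epsilon E^T\omega_d$, by \eqref{eq:omd}, and the equations for $\tilde x'$ and $\tilde v'$ contribute $O(\epsilon)$.
\end{itemize}

The matrix $M^{-1}K_i$ is diagonalizable with real nonzero eigenvalues, at least one of them negative. Therefore $\mathcal A$ is diagonalizable over $\mathbb C$, and its unstable subspace is a nonzero subspace of the $(\theta,\Omega)$ variables. Choose an inner product, with norm $|\cdot|$, for which the splitting $Y=Y_u+Y_c$ into unstable and center-stable parts is orthogonal and
\[
\langle Y_u,\mathcal AY_u\rangle\ge\lambda|Y_u|^2,\qquad \langle Y_c,\mathcal AY_c\rangle\le0
\]
for some $\lambda>0$. Take $\rho_0$ and $\kappa_0$ so small that $\mathcal B$ has Lipschitz constant at most $\lambda/4$ in this norm.

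Let $\Delta$ be the difference of two solutions starting in $\Sigma_q$, and put $Z=|\Delta_u|^2-|\Delta_c|^2$. Whenever $Z\ge0$,
\[
Z'\ge2\lambda|\Delta_u|^2-\tfrac\lambda2|\Delta|^2\ge\lambda|\Delta_u|^2\ge\lambda Z .
\]
But $\Delta_u$ depends only on $(\theta,\Omega)$ and is bounded. Hence $Z(q)\le0$.

Two states with the same $(x,v)$ have the same $\phi_j$. If their $(\theta,\Omega)$ differed by a nonzero unstable vector, they would give $Z(q)>0$. In the chart $(x,v,\theta,\Omega)$, the set $\Sigma_q$ thus meets every line in a fixed unstable direction at most once. It is null by Fubini's theorem.
\end{proof}

Fix this $\rho_0$. The function $U$ has only nondegenerate critical points, $h(E_i)\neq0$ for $i\ge1$, and $h^2$ is critical at $I_3$. One can therefore fix $\kappa\le\kappa_0$ so small that the following holds.
\begin{itemize}
\item[(C3)] For all $Q\in\mathcal Q$, all $j$ and all $\lambda\in[0,2\kappa]$, the function $U(E)+\lambda\chi_j(QE)h(E)^2$ has exactly four critical points, one within $\rho_0/2$ of each $E_i$. The first is $I_3$, and $h\ne0$ at the other three.
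\end{itemize}
When $j=j(i)$, the critical point near $E_i$ is that of $U+\lambda h^2$. Denote it by $E_i(\lambda)$.

Let $X=(E,\Omega,\phi_0,\dots,\phi_5)$, with the phases taken modulo $2\pi$, and fix a product metric on this space. Define the compact rest set $\mathcal Z=\mathcal Z_0\cup\dots\cup\mathcal Z_3$ by $\mathcal Z_0=\{E=I_3,\ \Omega=0\}$ and, for $i=1,2,3$,
\[
\mathcal Z_i=\{E=E_i,\ \Omega=0,\ \alpha_{j(i)}=0\}\cup\{E=E_i(2\kappa),\ \Omega=0,\ \alpha_{j(i)}=\pi\}.
\]
There is a set $\mathcal H$ of at most seven numbers such that, for small $\rho$,
\begin{equation}\label{eq:levels}
\dist(X,\mathcal Z)<\rho\quad\Longrightarrow\quad\dist(H,\mathcal H)\le C(\rho+\delta+\epsilon).
\end{equation}
The central estimate says that dissipation is uniform away from $\mathcal Z$, however fast the body spins. It is proved in Appendix~\ref{app:diss}.

\begin{lem}[\bf Uniform dissipation]\label{lem:diss}
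For every $\rho>0$ there is $\eta(\rho)>0$ with the following property. Suppose that $\delta,\epsilon\le\eta(\rho)$, and that a fast-time interval $I$ of length one contains an instant at which $\dist(X,\mathcal Z)\ge\rho$. Then $\int_I\mathcal D\,d\sigma\ge\eta(\rho)$.
\end{lem}

\begin{proposition}[\bf Approach to the rest set]\label{prop:approach}
There is $\delta_0>0$ such that, for $\delta,\epsilon\le\delta_0$, every solution remains in one of $\mathcal N_0,\dots,\mathcal N_3$ from some time on.
\end{proposition}

\begin{proof}
Fix $\rho$ so small that $\dist(X,\mathcal Z_i)<\rho$ implies $(E,\Omega)\in\mathcal N_i$. Put $\eta=\eta(\rho)$ and $\varrho=\eta/60$. By \eqref{eq:levels}, there is $\rho'>0$ such that $\dist(X,\mathcal Z)<\rho'$ implies $\dist(H,\mathcal H)<\varrho$ when $\delta$ and $\epsilon$ are small. Take $\delta_0$ so small that this implication holds, that Lemma~\ref{lem:diss} applies to both $\rho$ and $\rho'$, and that \eqref{eq:Hdot} gives
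\[
H'\le-\mathcal D+\nu,\qquad \nu=\min\{\varrho,\eta(\rho')\}.
\]

Call a number $c$ \emph{regular} if $\dist(c,\mathcal H)\ge2\varrho$. The other numbers form a set of measure at most $28\varrho<\eta/2$. Write $H_q$ for $H$ at the integer time $q$. If $c$ is regular, then
\begin{equation}\label{eq:barrier}
H_q\le c\quad\Longrightarrow\quad H_{q+1}\le c .
\end{equation}
Indeed, if $H_q\le c-\varrho$, then $H_{q+1}\le H_q+\nu\le c$. Otherwise $\dist(H_q,\mathcal H)\ge\varrho$, so $\dist(X(q),\mathcal Z)\ge\rho'$ and $H_{q+1}\le H_q-\eta(\rho')+\nu\le H_q$. In particular, the sequence $H_q$ is bounded.

Suppose that $[q,q+1]$ contains an instant with $\dist(X,\mathcal Z)\ge\rho$. Then $H_{q+1}\le H_q-3\eta/4$, so the regular numbers in $[H_{q+1},H_q)$ have measure at least $\eta/4$. By \eqref{eq:barrier}, these sets of regular numbers are disjoint for different $q$. They lie in a bounded interval, so there are only finitely many such $q$. Hence $\dist(X,\mathcal Z)<\rho$ eventually, and by continuity the solution stays in a single $\mathcal N_i$.
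\end{proof}

Fix $\delta\le\min\{\delta_0,\kappa_0\}$. So far the phases have been considered only modulo $2\pi$. The term containing $\delta$ now drives $\phi_0$ itself to zero, which removes the altitude error.

\begin{proposition}[\bf Convergence near the desired attitude]\label{prop:conv}
For all sufficiently small $\epsilon$, the zero tracking error is uniformly locally exponentially stable. It attracts every solution that remains in $\mathcal N_0$ from some time on, whatever its position and velocity.
\end{proposition}

\begin{proof}
In $\mathcal N_0$, write $E=\exp(\theta^\wedge)$, and let $\zeta=(\theta,\Omega-\epsilon\omega_r,\phi_0)$ and $\xi=(\tilde x,s_1,s_2)$. Here $\chi_0=1$ and $a=a_0$.

\emph{Step 1: $\zeta$ becomes small.} Consider
\[
V=\tfrac12\|\Omega\|_M^2+U(E)+\kappa h^2(1-\cos\alpha_0)+\delta\Lambda(\alpha_0),
\]
which is positive definite and proper in $(\theta,\Omega,\phi_0)$ on $\mathcal N_0\times\mathbb R$. Its derivatives satisfy
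\[
\frac{\partial V}{\partial\phi_0}=-\bar w_0,\qquad
\nabla_RV=\nabla U+\big(2\kappa h(1-\cos\alpha_0)+\bar w_0\big)\nabla h=\nabla_R\,\mathcal U+O(\epsilon^2).
\]
Since $\Omega$ is bounded, $V'=-\bar w_0^2+O(\epsilon)$.

The claim is that for every $V_*>0$ there is $\eta_*>0$ with this property: if $\epsilon\le\eta_*$, then $\int\bar w_0^2\,d\sigma\ge\eta_*$ over every unit interval that is spent in $\mathcal N_0$ and begins with $V\ge V_*$.

Suppose not, and take a sequence of such intervals with $\epsilon\to0$ and $\int\bar w_0^2\,d\sigma\to0$. Since $\phi_0'=\bar w_0$, the variation of $\phi_0$ tends to zero. Along a subsequence, $(E,\Omega)$ converges uniformly, $R_d$ tends to a constant $Q\in\mathcal Q$, $\phi_0$ tends to a constant $\phi^*\in[-\infty,\infty]$, and $\phi_0$ modulo $2\pi$ tends to a constant $\phi^\circ$. Along the limit,
\begin{equation}\label{eq:lock}
\kappa h^2\sin(\phi^\circ-h)+\delta\tanh(\phi^*-h)=0 .
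\end{equation}
As a function of the real number $h$, the left side is analytic and unbounded, so its zeros are isolated. Thus $h(E)$ is constant.

The limit then solves \eqref{eq:F2} with $j=0$, $\lambda_0=1$ and $\lambda_2=2\lambda h$, where $\lambda=\kappa(1-\cos(\phi^\circ-h))$ is constant. By the choice of $h$, it has $\Omega=0$, so $E$ is a critical point of $U+\lambda h^2$. By (C3), $E=I_3$ and hence $h=0$. Now \eqref{eq:lock} forces $\phi^*=0$. Therefore $V\to0$, a contradiction.

For small $\epsilon$, it follows that $V$ drops by at least $\eta_*/2$ over each unit interval that begins with $V\ge V_*$. Over any other unit interval it rises by at most $O(\epsilon)$. Hence $\limsup V\le V_*+O(\epsilon)$. Since $V_*$ is arbitrary, $\limsup\|\zeta\|$ tends to zero with $\epsilon$, uniformly over the solutions considered.

\emph{Step 2: $\xi$ becomes small.} We have $n=T/\|T\|+O(\|\theta\|)$ and $\bar w_0=O(\|\zeta\|)$, and therefore
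\begin{equation}\label{eq:mismatch}
\|an-T\|\le C\|\zeta\|,\qquad |s_3|=\epsilon^2|\phi_0|\le\|\zeta\| .
\end{equation}
If $\limsup\|\zeta\|$ is small, the equations for $s_1,s_2$ in \eqref{eq:sdot} give $\limsup|s_i|\le C\limsup\|\zeta\|$. Then eventually $|\tilde v_i|\le|s_i|+1\le2$, and the equations for $\tilde x_i$ give $\limsup\|\xi\|\le C\limsup\|\zeta\|$.

\emph{Step 3: exponential stability on a ball independent of $\epsilon$.} Near $(\zeta,\xi)=0$, the quantities $\tilde v$, $u$, $\dot{\tilde v}$ and $\dot u$ are $O(\|\zeta\|+\|\xi\|)$ by \eqref{eq:s} and \eqref{eq:mismatch}. So is $\omega_d-\omega_r$. The feedforward torque is $\nabla(\tau_r^Tz)=\tau_r+O(\|\theta\|)$. With the definition of $\tau_r$, equations \eqref{eq:sdot}, \eqref{eq:fast} and \eqref{eq:phase} become
\[
\zeta'=A_f\zeta+O\big(\|\zeta\|^2+\epsilon\|\zeta\|+\epsilon\|\xi\|\big),\qquad
\xi'=\epsilon\Big(A_s\xi+O\big(\|\xi\|^2+\|\zeta\|\big)\Big).
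\]
The matrix $A_s$ is triangular with diagonal entries $-k$. The matrix $A_f$ represents
\begin{equation}\label{eq:Af}
M\theta''=-K_0\theta+\delta h_0(\phi_0-h_0^T\theta),\qquad \phi_0'=-\delta(\phi_0-h_0^T\theta).
\end{equation}

Along \eqref{eq:Af}, the positive definite function
\[
\tfrac12\|\theta'\|_M^2+\tfrac12\theta^TK_0\theta+\tfrac\delta2(\phi_0-h_0^T\theta)^2
\]
has derivative $-(\phi_0')^2$. If this vanishes identically, then $h_0^T\theta=\phi_0$ is constant and $M\theta''=-K_0\theta$. The three modes have distinct nonzero frequencies, and $h_0$ detects each of them by \eqref{eq:h}. Thus $\theta=0$ and $\phi_0=0$. By LaSalle's principle, $A_f$ is Hurwitz.

Let $S_f$ and $S_s$ solve $A^TS+SA=-I$ for $A=A_f$ and $A=A_s$, and put $W=\zeta^TS_f\zeta+\xi^TS_s\xi$. Then
\begin{align*}
W'&\le-\|\zeta\|^2-\epsilon\|\xi\|^2+C\big(\|\zeta\|^3+\epsilon\|\zeta\|^2+\epsilon\|\zeta\|\|\xi\|+\epsilon\|\xi\|^3\big)\\
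&\le-\tfrac12\big(\|\zeta\|^2+\epsilon\|\xi\|^2\big)
\end{align*}
for small $\epsilon$, on a ball whose radius does not depend on $\epsilon$. The origin is therefore exponentially stable, and its region of attraction contains a fixed smaller ball. For small $\epsilon$, Steps 1 and 2 bring each solution under consideration into that ball. Finally, for fixed $\epsilon$, the norms of $(\zeta,\xi)$ and of \eqref{eq:error} are equivalent near zero, uniformly in time.
\end{proof}

\subsection{Main result}

\begin{theorem}[\bf Memoryless gyro-free tracking]\label{thm:main}
Consider the quadrotor \eqref{eq:model} under Assumption A1. The design parameters of \eqref{eq:f} and \eqref{eq:tau} can be chosen, depending only on $m,M,g,\mu,\mu_d$, so that the following statements hold for every reference satisfying Assumption A2.
\begin{enumerate}[(i)]
\item The control is a smooth function of $(x,v,y_1,y_2)$ and of the current values of $x_d,\dots,x_d^{(4)}$ and $\psi_d,\dot\psi_d,\ddot\psi_d$. It satisfies $0<f_{\min}\le f\le f_{\max}$ and $\|\tau\|\le\tau_{\max}$, with constants independent of the state and the reference.
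\item The zero tracking error \eqref{eq:error} is uniformly locally exponentially stable.
\item For Lebesgue almost every initial state $(x,v,R,\omega)\in\mathbb R^3\times\mathbb R^3\times SO(3)\times\mathbb R^3$, the tracking error converges to zero exponentially, with a prefactor that depends on the solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $k$, $U$, the sectors, $h$, $\rho_0$, $\kappa$ and $\delta$ as above. Then take $\epsilon\le\min\{\kappa_0,\delta_0\}$ small enough for Proposition~\ref{prop:conv}. Item (i) was noted after \eqref{eq:tau}, and item (ii) is part of Proposition~\ref{prop:conv}.

By Proposition~\ref{prop:approach}, every solution eventually remains in one $\mathcal N_i$. By Proposition~\ref{prop:saddle}, $i=0$ for almost every initial state. Proposition~\ref{prop:conv} then gives convergence, and (ii) makes it exponential.
\end{proof}

\begin{remark}[Almost global attraction]
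For a constant reference the closed loop is smooth and time invariant. In that case the exceptional set in (iii) cannot be empty, because the state space is not contractible \citep{bhat2000}.
\end{remark}

\begin{remark}[Practical issues]
Near the reference only the sector $P_0$ is active, and the law is uniformly Lipschitz in the tracking error. The function $W$ then gives local practical stability under sufficiently small force disturbances, torque disturbances and errors in $(x,v,R)$ \citep[Lemma 9.2]{khalil2002}. No global robustness is claimed. The phases amplify the translational measurements by $\epsilon^{-2}$ or $\epsilon^{-4}$, the torque bound is of order $\epsilon^{-2}$, and the admissible parameters are obtained by compactness. Theorem~\ref{thm:main} establishes what memoryless feedback can do. It does not provide a tuned flight controller.
\end{remark}

\section{Sensor requirements}\label{sec:sensors}

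Fix a hover state $(x_d,0,R_0,0)$ with $R_0e_z=e_z$, and a bound $\mu_b>0$. A \emph{suite} is a finite selection from $x$, $v$, $\omega_g$ and the vector measurements, or from their scalar components along fixed axes. Call a suite \emph{sufficient} if some smooth time-invariant function of its measurements makes the hover state a locally exponentially stable equilibrium for every bias with $\|b\|\le\mu_b$.

\begin{theorem}[\bf Sensors for memoryless hover]\label{thm:sensors}\hfill
\begin{enumerate}[(i)]
\item A suite of complete sensors is sufficient if and only if it contains the position, the velocity and a vector measurement $R^Tr$ with $r$ nonvertical.
\item For any nonvertical $r$, five scalars are sufficient: the three position coordinates, the climb rate $v_3$, and one suitable component of $R^Tr$. No suite of four scalar components is sufficient.
\item Every law that witnesses sufficiency has $\partial f/\partial v_3<0$ at hover with $b=0$. Its thrust must also depend, to first order, on the attitude or on the horizontal motion.
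\end{enumerate}
\end{theorem}

\begin{proof}
After a translation and a rotation about the vertical, assume $x_d=0$ and $R_0=I_3$. With $R=\exp(\theta^\wedge)$, the linearized model is
\begin{equation}\label{eq:lin}
\ddot x_1=g\theta_2,\qquad \ddot x_2=-g\theta_1,\qquad \ddot x_3=f/m-g,\qquad M\ddot\theta=\tau .
\end{equation}

\emph{Necessity.} Hover is an equilibrium only for the input $(mg,0)$. The law must return this value for every gyro reading $b$ in the ball, so its derivative with respect to $\omega_g$ vanishes at hover with $b=0$. The closed-loop Jacobian there is Hurwitz, and its trace is $m^{-1}\partial f/\partial v_3$. Hence $\partial f/\partial v_3<0$, and a velocity measurement is required.

If the linearized thrust depended only on $(x_3,v_3)$, the Jacobian would be block triangular, with a $10\times10$ diagonal block of trace zero. This is impossible, which proves (iii).

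The open-loop matrix of \eqref{eq:lin} vanishes on the four-dimensional space of the variables $(x,\theta_3)$. The linearized measurements must be injective on this space, since otherwise the closed loop has a zero eigenvalue. Velocity, gyro and vertical-vector measurements vanish on it. So the suite needs the position and a nonvertical vector. It also needs at least four scalar components besides one of velocity.

\emph{Sufficiency.} Let $e_h$ be a horizontal unit vector orthogonal to $r$. The measurement $e_h^TR^Tr$ has the linearization $y=(e_h\times r)^T\theta$, and $(e_h\times r)_3\ne0$. After an invertible linear change of the inputs, \eqref{eq:lin} reads
\[
\ddot x_3=u_1,\qquad \ddot y=u_2,\qquad x_1^{(4)}=u_3,\qquad x_2^{(4)}=u_4 .
\]
Write $\partial=d/dt$, and choose
\[
u_1=-4v_3-6x_3+y,\qquad u_2=-4v_3-x_3+x_1 .
\]
Then $y=(\partial^2+4\partial+6)x_3$ and $x_1=D_0(\partial)x_3$, where $D_0(\lambda)=(\lambda+1)^4$. Thus $x_3$, $\partial x_3$, $\partial^2x_3$ and $(\partial^4+4\partial^3)x_3$ are all static linear combinations of the measured signals. So is $N_\nu(\partial)x_3$, where
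\[
N_\nu(\lambda)=\nu(\lambda^4+4\lambda^3)+6\nu^2\lambda^2+4\nu^3\lambda+\nu^4 .
\]

If $D$ is a monic Hurwitz polynomial of positive degree, then $\lambda^4D(\lambda)+D(0)N_\nu(\lambda)$ is Hurwitz for small $\nu>0$. Indeed, $\deg D$ of its roots tend to those of $D$. After the substitution $\lambda=\nu\bar\lambda$ and division by $\nu^4$, the polynomial tends to $D(0)(\bar\lambda+1)^4$. The other four roots are therefore $\nu(-1+o(1))$.

Apply this twice to obtain Hurwitz polynomials
\[
D_1=\lambda^4D_0+N_\nu,\qquad D_2=\lambda^4D_1+D_1(0)N_{\nu'},
\]
and choose
\[
u_3=-N_\nu(\partial)x_3+x_2,\qquad u_4=-D_1(0)N_{\nu'}(\partial)x_3 .
\]
Then $x_2=D_1(\partial)x_3$ and $D_2(\partial)x_3=0$. Every state variable is a linear combination of derivatives of $x_3$, so the linear closed loop is Hurwitz. Replacing $y$ by $e_h^TR^Tr$ gives an affine law for \eqref{eq:model} with this linearization. It does not use the gyro, so it works for every bias.
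\end{proof}

\begin{remark}[The cascade structure]
In the usual cascade with decoupled position gains, the linearized thrust at hover depends only on the vertical errors. By (iii), no smooth time-invariant memoryless law of that form can stabilize hover exponentially for all biases in a ball. The law \eqref{eq:f} escapes this obstruction through the term $h(E)$ in $\bar w_0$.
\end{remark}

\section{Conclusion}\label{sec:conc}

For the nominal quadrotor model and references satisfying A2, tracking from almost every initial state requires neither a gyro nor a controller state. Position, velocity and two vectors are enough, because the vehicle's translation can serve as the filter that damps its rotation. For local hover one nonvertical vector is enough, and the sufficient suites have been determined exactly. It remains open whether one vector also allows almost global tracking, and how much of the region of attraction survives under prescribed actuator limits and realistic sensor noise.

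\appendix
\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}

Let $\mathcal P$ be the space of polynomials of degree at most $13$. For $p\in\mathcal P$, a parameter $\lambda$ and an initial state $(R_0,\Omega_0)$ with $\Omega_0\ne0$, define
\[
\Phi_q(p,\lambda,R_0,\Omega_0)=\frac{d^q}{d\sigma^q}\,p(R(\sigma))\Big|_{\sigma=0},\qquad q=1,\dots,13 .
\]
The smooth map $\Phi=(\Phi_1,\dots,\Phi_{13})$ is a submersion. To see this, choose an affine function $l$ of the matrix entries with $l(R(\sigma))=\sigma+O(\sigma^2)$, which is possible because $\Omega_0\neq0$. Replace $p$ by $p+cl^q$.

Along the original solution, the equation for $\Omega'$ changes by $O(\sigma^{q-1})$. Hence $\Omega(\sigma)$ changes by $O(\sigma^q)$, and $R(\sigma)$ changes by $O(\sigma^{q+1})$. The value of the polynomial along the solution therefore changes by $c\sigma^q+O(\sigma^{q+1})$. So $\Phi_1,\dots,\Phi_{q-1}$ are unchanged, and $\Phi_q$ changes by $q!\,c$. The derivatives of $\Phi$ in the directions $l,\dots,l^{13}$ thus form an invertible triangular matrix.

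Consequently $\Phi^{-1}(0)$ is a manifold of dimension at most $\dim\mathcal P+6+6-13<\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. If $p(R)$ is constant on an interval on which $\Omega$ does not vanish identically, then $p$ belongs to this projection. \qed

\section{Proof of Lemma \ref{lem:diss}}\label{app:diss}

Suppose that the lemma fails for some $\rho$. Then there is a sequence of references, solutions and intervals, all shifted to $I=[0,1]$, such that
\[
\delta\to0,\qquad\epsilon\to0,\qquad\int_I\mathcal D\,d\sigma\to0,\qquad\max_I\dist(X,\mathcal Z)\ge\rho .
\]
The sequence index is suppressed, and subsequences are taken as needed. By \eqref{eq:omd}, $R_d$ converges uniformly to a constant $Q\in\mathcal Q$. Since $\nabla_R\,\mathcal U$ is bounded, $\|\Omega\|_M$ varies by at most a constant on $I$. Put $N=\|\Omega(0)\|_M$.

\medskip\noindent\emph{Case 1: $N$ is bounded.}
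By the Arzel\`a--Ascoli theorem, $(R,\Omega)$ converges uniformly on $I$. Suppose first that every $\chi_j$ vanishes along the limit. Since $\chi_j\ge0$, every $\nabla\chi_j$ vanishes there too. The limit then solves \eqref{eq:F1} with $\lambda_0=1$, which contradicts (C2).

So, for some $j$, the set of times at which $\chi_j>0$ along the limit has a nonempty component $J$, relatively open in $I$. On each compact subinterval of $J$, the function $\chi_j$ is bounded below along the late terms of the sequence. There $\int\gamma_jw_j^2\,d\sigma\to0$, and hence $\int|\phi_j'|\,d\sigma\to0$ by \eqref{eq:phase}. Thus $\phi_j$ modulo $2\pi$ converges to a constant $\phi^\circ$, locally uniformly on $J$.

If $j=5$, then $v_3'\le-\epsilon g$ on such a subinterval. So $|v_3|<\epsilon^2$ for a time of at most $2\epsilon/g$, and $\gamma_5\ge\frac12$ at all other times. For every $j$, it follows that $\int w_j^2\,d\sigma\to0$ on the subinterval. Hence the limit satisfies
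\begin{equation}\label{eq:zero}
h^2\sin(\phi^\circ-h)=0
\end{equation}
on $J$. This equation has isolated roots, so $h(E)$ is constant on $J$.

Let $\lambda=\kappa(1-\cos(\phi^\circ-h))\in[0,2\kappa]$. By \eqref{eq:zero}, the limit of $\nabla_R\,\mathcal U$ on $J$ is
\[
\nabla U+\lambda h^2\nabla\chi_j+2\lambda h\chi_j\nabla h .
\]
The limit therefore solves \eqref{eq:F2} with constant parameters, and the choice of $h$ gives $\Omega=0$ on $J$. Then $R$ is constant on $J$, so $J$ is also closed and $J=I$.

The constant $E$ is a critical point of $U+\lambda\chi_j(Q\,\cdot\,)h^2$ at which $\chi_j>0$. By (C3), there are two possibilities. Either $E=I_3$, or $E=E_i(\lambda)$ with $i\ge1$, $j=j(i)$ and $h\ne0$. In the latter case \eqref{eq:zero} gives $(\alpha_j,\lambda)=(0,0)$ or $(\pi,2\kappa)$. In both cases $\dist(X,\mathcal Z)\to0$ uniformly on $I$, a contradiction.

\medskip\noindent\emph{Case 2: $N\to\infty$.}
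Divide $I$ into consecutive cells of length $L/N$ and a remainder shorter than $L/N$. Let $\mathcal D_0=\sum_j\chi_jw_j^2$, which is $\mathcal D$ without the factor $\gamma_5$.

There is $\eta_0>0$ such that, for all late terms, the mean of $\mathcal D_0$ over every cell is at least $\eta_0$. Otherwise, select cells whose means tend to zero. Rescale each to $[0,L]$ and divide $\Omega$ by $N$. The rescaled motions converge to a solution of \eqref{eq:F1} with $\lambda_0=0$ and $\|\Omega\|_M=1$. By (C2), some $\chi_j$ exceeds $\frac12$ along this solution on a subinterval. There $\phi_j'$ is bounded before rescaling, by \eqref{eq:phase}, so $\phi_j$ modulo $2\pi$ converges to a constant. Thus \eqref{eq:zero} holds, and $h(E)$ is constant on the subinterval. But $E=Q^TR$ solves \eqref{eq:F2} with $\lambda_0=\lambda_1=\lambda_2=0$ and $\Omega\ne0$. This contradicts the choice of $h$.

It remains to account for $\gamma_5$. Call a cell \emph{low} if $n_3<0$ throughout it. For late terms $\|\Omega\|_M\le2N$, so by \eqref{eq:L} the component $n_3$ changes by less than $c_0$ within a cell. A cell that is not low therefore misses $P_5$, and $\mathcal D=\mathcal D_0$ on it. Since $\int_I\mathcal D\,d\sigma\to0$, the total length $\vartheta$ of these cells and of the remainder tends to zero.

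Let $B=\{\sigma\in I\mid|v_3|<\epsilon^2\}$. On low cells $v_3'\le-\epsilon g$, and elsewhere $v_3'\le C\epsilon$. The integral of $v_3'$ over $B$ is the increment of $v_3$ clipped to $[-\epsilon^2,\epsilon^2]$. Hence
\[
-2\epsilon^2\le\int_Bv_3'\,d\sigma\le-\epsilon g(|B|-\vartheta)+C\epsilon\vartheta,
\]
so $|B|\to0$. Outside $B$ we have $\mathcal D\ge\mathcal D_0/2$, and $\mathcal D_0$ is bounded. Therefore $\liminf\int_I\mathcal D\,d\sigma\ge\eta_0/2$, a contradiction. \qed

\end{document}
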